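# On the Community Structure That Governs Clause Learning on Structured Random Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (SAT 2021) proposed hierarchical community structure as an explanation of the efficiency of CDCL SAT solvers. They left open whether any parameter of such a hierarchy bounds proof size or search time. We give community parameters with both upper and lower bounds, for formulas whose graph is arbitrary and whose constraints are random.

In our first model, each of the $n$ vertices of a bounded-rank hypergraph carries $b$ Boolean variables, and the constraints are random subject to a planted shift symmetry. For fixed $\varepsilon$ and $b\ge C_\varepsilon\log n$, both resolution size and the running time of a CDCL solver with some random decisions lie, with high probability, between $2^{\Omega(bh_{1-\varepsilon})}$ and $2^{O(bh_{1+\varepsilon})}$. Here $h_\tau$ is the least community degree of a hierarchy whose inter-community edges meet a threshold $\tau$. For ordinary $k$-CNFs with independent clauses, uniform signs and bounded expected degree, we show that a single community decides the outcome. Up to a constant factor in density, resolution size is exponential in the size of the smallest dense community, unless there is an unsatisfiable subformula of logarithmic size. For a community attachment model with $k\ge100$ and communities of size at least $n^{20/k}$, we locate the transition exactly, using recent results on the $k$-SAT threshold. There, refutations need size $2^{\Omega(n)}$ whenever the density inside communities is below that threshold.

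## 1 Introduction

Conflict-driven clause-learning (CDCL) solvers handle very large formulas from verification, yet fail on small random ones. The usual explanation is that the former have structure. A long line of work tries to turn this into a theorem by finding the right parameter.

Li et al. [20] ask two things of such a parameter. It should be *rigorous*, so that small values guarantee efficiency. It should also be *correlative*, so that it tracks running time. Treewidth has the first property and modularity has the second. They propose hierarchical community structure (HCS) and show experimentally that it predicts running time. They name an upper bound on proof size or search time as the result they could not obtain.

No graph parameter can track running time on every formula, since making all literals positive preserves the graph and trivializes the formula. One can still ask for a parameter that does so on *every graph*, for *typical constraints*. We answer that question in several models.

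**Cohesive Hierarchies:** Good community structure usually means few inter-community edges, which leads back to treewidth. The useful condition turns out to be the opposite one. If the children of a community are tied together strongly enough, a solver can learn that they move as a unit. It can then treat the community as one vertex, however large its boundary is. The cost is exponential only in the number of children. In our first model, no resolution proof does essentially better than the best such hierarchy.

**Contributions:**

1. **Result 1 (Community Degree):** In a planted model with words of logarithmic length, the least community degree of a cohesive hierarchy determines resolution size and the running time of a randomized CDCL solver. This holds for every bounded-rank hypergraph, up to a factor $1\pm\varepsilon$ in the cohesion threshold. The solver is not given the hierarchy (Theorem 1).
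2. **Result 2 (All Sparse Generators):** For independent clauses with uniform signs and bounded expected degree, the size of the smallest dense community plays this role. This holds up to a constant factor in density and apart from logarithmic-size contradictions (Theorem 2).
3. **Result 3 (A Sharp Transition):** Consider a community attachment model with $k\ge100$ and communities of size $m\ge n^{20/k}$. As the density inside communities crosses the $k$-SAT threshold, resolution size falls from $2^{\Omega(n)}$ to at most $2^{m+1}$ (Theorem 3).
4. **Result 4 (Unbounded Degrees):** For independent clauses with uniform signs and any degrees, refutations of width $w$ yield DPLL refutations of depth $O(w\log n)$ once the density is multiplied by $O((w\log n)^2)$ (Theorem 4).

## 2 Preliminaries

Logarithms are binary, and "whp" means with probability $1-o(1)$.

**Resolution:** We allow weakening. We write $\mathrm{Res}(F)$ for the least size of a refutation of $F$, which is $\infty$ if $F$ is satisfiable. A CDCL run on an unsatisfiable formula yields a refutation of size polynomial in its running time. For fixed $k$, if a $k$-CNF on $n$ variables needs width $\Omega(n)$, then it needs size $2^{\Omega(n)}$ [9].

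Let $\mu$ be a measure on clauses that is subadditive along inferences, is below $T$ on axioms, and is at least $T$ on the empty clause. Then every refutation contains a *medium clause* $C$, meaning one with $T\le\mu(C)<2T$. Unless stated otherwise, $\mu(C)$ is the least number of axioms that imply $C$.

A minimally unsatisfiable CNF is connected, has no variable that occurs only once, and has more clauses than variables (Tarsi's lemma [2]). An *autarky* is a partial assignment that satisfies every clause it touches.

**Noisy Solvers:** Fix a constant $\eta>0$. A *noisy solver* on $N$ variables is a CDCL solver that learns an asserting clause and restarts after every conflict, and never deletes clauses. At each decision, whatever the history:

- every unassigned literal is chosen with probability at least $\eta/N$;
- each literal of the first unassigned variable after the previous decision, in input order, is chosen with probability at least $\eta$.

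The remaining probability may go to any heuristic, such as VSIDS.

**Janson's Inequality [18]:** Let each event $A_y$ say that a given set of independent coins all succeed. Let $\bar\Delta$ be the sum of $\Pr[A_y\cap A_{y'}]$ over ordered pairs that share a coin, including $y=y'$. Then no $A_y$ occurs with probability at most $\exp\bigl(-(\sum_y\Pr[A_y])^2/2\bar\Delta\bigr)$.

**The Satisfiability Threshold:** Uniform random $k$-SAT has a limiting threshold $\alpha_k$ [11,23]. For $k\ge4$, the index of the first unsatisfiable prefix of a random clause sequence has variance $O(n)$ [24]. By Chebyshev's inequality,

$$\Pr[\text{random $k$-SAT at density }\alpha\text{ is unsatisfiable}]=O(1/n)\qquad(\alpha<\alpha_k).\tag{1}$$

These sources are recent preprints, and only Theorem 3 uses them.

## 3 Research Methodology

We fix the structure, draw the constraints at random, and ask for upper and lower bounds in terms of the same parameter. We use three models.

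1. **The word model.** Let $H$ be a hypergraph on $n$ vertices, with edges of size between $2$ and a constant $a$. Each edge $e$ has a *strength* $\beta_e>0$, and two distinct vertices are *terminals*. Each vertex carries a *word* of $b$ consecutively numbered variables. Put $q=2^b$.

   Two tuples of values on $e$ are in the same *class* if one arises from the other by XORing a single string onto all its words. The class of constant tuples is allowed. Every other class is allowed independently with probability $q^{-\beta_e}$.

   The formula $M(H)$ has one clause for each forbidden tuple, and $q$ clauses saying that the terminal words differ. Like an equivalence check, it is a satisfiable system together with a negated property. For $b=1$ the system is planted not-all-equal SAT.

2. **The clause model.** Give each $k$-set $e$ of $n$ variables a weight $\lambda_e\ge0$. The formula $F(\lambda)$ has, independently for each $e$, a Poisson$(\lambda_e)$ number of clauses on $e$ with uniform signs. Its *expected degree* is $\max_x\sum_{e\ni x}\lambda_e$.

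3. **The attachment model.** Split $n$ variables into communities of size $m$. Each community gets $\lfloor\alpha_0m\rfloor$ *local* clauses, each of $k$ independent uniform literals from that community. Then add $\lfloor\alpha_1n\rfloor$ *global* clauses, each of $k$ independent uniform literals. This is a variant of the model in [16].

**Limits of the Analysis:** Our theorems concern these distributions. We do not prove that industrial formulas behave like them, and we prove no upper bound for a solver without random decisions.

## 4 Cohesive Hierarchical Community Structure

**Cohesive Hierarchy Definition:** A *hierarchy* in $H$ is a rooted tree whose leaves are distinct vertices of $H$. Each internal node is a *community*, identified with the set of leaves below it. Its *degree* is its number of children.

A community is *$\tau$-cohesive* if the following holds for every way of dividing its children into $p$ groups: the edges inside the community that meet at least two groups have total strength at least $\tau(p-1)$.

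We use two parameters.

- In the word model, the *cohesive degree* $h_\tau$ is the least $d$ such that some hierarchy contains both terminals and has only $\tau$-cohesive communities of degree at most $d$. It is $\infty$ if there is no such hierarchy.
- In the clause model, the *dense community size* $r_\delta$ is the least size of a nonempty set $U$ with $\lambda(U)\ge\delta|U|$, where $\lambda(U)=\sum_{e\subseteq U}\lambda_e$.

The definition of $h_\tau$ limits neither the depth nor the number of edges leaving a community. Adding edges never increases $h_\tau$, so it can be constant on graphs of linear treewidth.

## 5 Theoretical Results

All proofs are in the appendix.

**Community Degree Determines Complexity.**

**Theorem 1.** *For each $a$ there are $c,C>0$ such that the following hold for every $H$, each with probability at least $1-1/n$.*

*(i) Let $b\ge1$ and $\tau\ge1+(8\log n)/b$, and suppose $d=h_\tau$ is finite. Then $\mathrm{Res}(M(H))=O(n^2q^{d+a+2})$, and every noisy solver refutes $M(H)$ in expected time $(nq)^{O(d)}$.*

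*(ii) Let $0<\varepsilon<1$ and $b\ge C\varepsilon^{-1}\log(n/\varepsilon)$. Then $\mathrm{Res}(M(H))\ge q^{c\varepsilon^3h_{1-\varepsilon}}$.*

For $b$ as in (ii), part (i) applies with $\tau=1+\varepsilon$, and the formula has size $q^{O(1)}$. For fixed $\varepsilon$, bounded $h_{1+\varepsilon}$ therefore gives polynomial time. Unbounded $h_{1-\varepsilon}$ rules out polynomial-size refutations.

**Corollary 1.** *Let $0<\varepsilon<1$, and let $H$ be a planar graph with $h_{1+2\varepsilon}<\infty$. Then $h_{1+\varepsilon}=O(\varepsilon^{-2})$. Hence, for fixed $\varepsilon$ and $b$ as in Theorem 1(ii), noisy solvers whp refute $M(H)$ in expected polynomial time.*

For these graphs, treewidth gives only $q^{O(\sqrt n)}$.

**Uniform Signs Collapse the Hierarchy.** Pseudo-industrial generators usually shape the graph and leave the signs uniform. The next theorem covers all sparse generators of this kind that draw clauses independently.

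**Theorem 2.** *Fix $k\ge3$. There is a constant $C$, and for each $\Delta\ge2$ there are $\delta,c\ge\Delta^{-C}$, such that the following holds. Let $\lambda$ have expected degree at most $\Delta$, and let $r=r_\delta$ be finite.*

*(i) Suppose $r\ge C\log n$. With probability at least $1-1/n$, either $\mathrm{Res}(F(\lambda))\ge2^{cr}$, or $F(\lambda)$ has an unsatisfiable subformula with at most $2\log n+2$ clauses.*

*(ii) With probability at least $1-2^{-r}$, the formula $F(2^{k+1}\lambda/\delta)$ has an unsatisfiable subformula on $r$ variables, and hence a tree-like refutation of size at most $2^{r+1}$.*

Suppose such a generator has bounded expected degree and usually produces formulas with polynomial-size refutations. Then a constant factor more clauses produces, with constant probability, a contradiction on $O(\log n)$ variables.

For example, take a hierarchical generator whose level-$j$ communities have size $n_j$ and receive uniform clauses at density $\gamma_j$, with $\sum_j\gamma_j$ bounded. Then

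$$\lambda(U)\le|U|\sum_j\gamma_j\min(1,|U|/n_j)^{k-1}.$$

So $r_\delta$ is at most the first $n_j$ at which the cumulative density reaches $\delta$. It is at least a constant times the first $n_j$ at which it reaches $\delta/2$.

**A Sharp Transition.** The constant factor in Theorem 2 hides the case of communities that are dense but satisfiable. Such formulas have no expansion beyond the size of one community. For a single level and large $k$ we settle this case.

**Theorem 3.** *Fix $k\ge100$ and $\alpha_0,\alpha_1>0$. Let $F$ follow the attachment model with $m\ge n^{20/k}$. The following hold whp.*

*(i) If $\alpha_0<\alpha_k$, then $\mathrm{Res}(F)\ge2^{\Omega(n)}$.*

*(ii) If $\alpha_0>\alpha_k$, then $\mathrm{Res}(F)\le2^{m+1}$.*

*(iii) If $\alpha_0+\alpha_1>\alpha_k$, then $F$ is unsatisfiable.*

Taking $\alpha_0$ just below $\alpha_k$ gives unsatisfiable formulas of complexity $2^{\Theta(n)}$ with small communities and an arbitrarily small fraction of global clauses. The proof rests on a property of uniform random $k$-SAT, for $k\ge100$, at every density below the threshold. Any small linear set of variables is avoided by an autarky that assigns almost all the others (Lemma 6).

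**Unbounded Degrees.** Without a degree bound we obtain a collapse for width. This includes scale-free weights.

**Theorem 4.** *Fix $k$. Let $\lambda$ be arbitrary and let $w\ge k$. Suppose $F(\lambda)$ has a refutation of width $w$ with probability at least $1/2$. Then for some $\Lambda=O((w\log n)^2)$, the formula $F(\Lambda\lambda)$ has a tree-like refutation of depth $O(w\log n)$ with probability at least $1/4$.*

## 6 Related Work

**Upper Bounds for CDCL:** Atserias, Fichte and Thurley [4] show that random decisions simulate bounded-width resolution. We use their absorption argument, found independently by Pipatsrisawat and Darwiche [25]. Proofdoors [26] give upper bounds for a solver with nondeterministic decisions. Common activity-based heuristics can miss short proofs [27].

**Structured Random Formulas:** Chvátal and Szemerédi [12] treat the uniform model. Mull, Fremont and Seshia [22] prove exponential lower bounds for community attachment with relatively few communities. Barak-Pelleg, Berend and Saunders [5] study satisfiability in a related model. Bläsius et al. [10] prove lower bounds for power-law formulas and find small contradictions in geometric ones. Theorems 2 and 4 assume no particular shape for the weights. Theorem 3 allows many small communities and has a linear exponent.

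**Large Domains and Decompositions:** The word model combines the growing domains of Xu and Li [28] with the complementary hidden solutions of Achlioptas, Jia and Moore [1]. For graphs, cohesion is Cunningham's strength [13]. Recursive merging of rigid clusters is used in geometric constraint solving [17]. A related hierarchical parameter governs the average-case $\mathrm{AC}^0$ complexity of subgraph isomorphism [21].

**Techniques:** Our lower bounds use medium clauses and random restrictions [7,9]. Lemma 6 combines interpolation [6] with the freezing step of Beck's algorithm [8]. The trade of short clauses for long ones in Lemma 5 goes back to Friedgut [15] and also drives the recent threshold proofs [23]. Theorem 4 uses the spread-link step of [3].

## 7 Conclusions and Future Work

In the word model with logarithmic words, one HCS parameter is both rigorous and correlative on every graph: the community degree of the best cohesive hierarchy. In sparse clause models with uniform signs, a single community takes its place, up to a constant factor in density. This contrast suggests that generators meant to exhibit the benefits of hierarchy should correlate signs as well as shape the graph.

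Three problems remain. The first is to prove Theorem 1(ii) for words of constant length. The second is to extend Theorem 3 to $k=3$ and to more levels. The third is to decide whether the density factor in Theorem 2 can be replaced by $1+\varepsilon$ for a suitable parameter.

# Appendix

## A Community Degree: Proofs of Theorem 1 and Corollary 1

### A.1 The upper bound

Fix a $\tau$-cohesive hierarchy of degree at most $d$ that contains both terminals.

**Lemma 1.** *With probability at least $1-1/n$, the following holds for each of its communities. Every assignment that is constant on each child, but not on the community, violates an edge inside the community.*

*Proof.* Fix a community. For a grouping $P$ of its children, let $\beta(P)$ be the strength of the edges inside the community that cross $P$.

We first show, as in [19], that for an integer $x\ge1$ at most $n^{2x+1}$ groupings have $\beta(P)\le x\tau$. Start with the children as groups. While there are $g\ge x+2$ groups, pick a crossing edge with probability proportional to its strength, and merge the groups it meets. By cohesion, this edge crosses a given such $P$ with probability at most $x/(g-1)$. So $P$ coarsens the final grouping with probability at least

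$$\prod_{g=x+2}^{n}\Bigl(1-\frac{x}{g-1}\Bigr)\ge n^{-x}.$$

The final grouping has at most $n^{x+1}$ coarsenings, which proves the count.

Now group the children by their values, obtaining $P$ with $p\ge2$ groups. Up to a common shift, at most $q^{p-1}$ assignments give this $P$. Each satisfies the crossing edges with probability $q^{-\beta(P)}$.

Choose $x\ge2$ with $(x-1)\tau\le\beta(P)<x\tau$. Since $p-1\le\beta(P)/\tau$,

$$q^{p-1-\beta(P)}\le q^{-(\tau-1)(x-1)}\le n^{-8(x-1)}.$$

The failure probability is thus at most $\sum_{x\ge2}n^{2x+1-8(x-1)}\le2n^{-3}$. Finally, sum over the fewer than $n$ communities with at least two children. ∎

**The refutation.** Working up the hierarchy, we derive for all leaves $u,v$ and all values $y\ne z$ the clause that forbids $u=y,\ v=z$.

Take the least community containing $u$ and $v$, and choose a representative vertex in each child. Query the representatives.

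- If they all agree, then $u$ or $v$ differs from its representative. This falsifies a clause derived earlier.
- Otherwise Lemma 1 gives an edge that is violated when each vertex takes its representative's value. Query the words of this edge. Either one of them differs from its representative, or an axiom is falsified.

This decision tree is a resolution derivation of size $O(q^{d+a})$. There are at most $n^2q^2$ such trees. Querying the two terminals completes the refutation. The variables of every clause form at most $j=d+a+2$ intervals, each of length at most $b$.

**The solver.** Say that the clause database *absorbs* $C$ at a literal $\ell\in C$ if falsifying $C\setminus\{\ell\}$ and propagating units yields $\ell$ or a conflict. It absorbs $C$ if it does so at every literal. Axioms and weakenings of absorbed clauses are absorbed, and absorption persists as clauses are learned.

Suppose both premises of $C$ are absorbed. Then falsifying $C$ propagates to a conflict. Suppose also that $C$ is not absorbed at $\ell$, and let $\pi$ be the result of falsifying $C\setminus\{\ell\}$ and propagating. Then $\pi$ is conflict-free and leaves $\ell$ unassigned.

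Call a round *useful* if the solver falsifies the literals of $C\setminus\{\ell\}$ in input order, skipping those already assigned, and then falsifies $\ell$. Such a round reaches $\pi$ and has a conflict after its last decision. The learned asserting clause propagates a new literal from $\pi$. So $N=nb$ useful rounds suffice to absorb $C$ at $\ell$.

A useful round makes at most $jb$ decisions. All but $j+2$ of them are on the next unassigned variable. So a round is useful with probability at least $(\eta/N)^{j+2}\eta^{jb}$.

Summing over the literals and clauses of the refutation gives $(nq)^{O(d)}$ expected rounds. After that, unit propagation alone finds a conflict. This proves Theorem 1(i). ∎

### A.2 The lower bound

Put $\tau=1-\varepsilon$ and $h=h_\tau$. Every clause has width at least $2b$, so any refutation uses at least $q^2$ axioms. We may therefore assume $h>3a$.

**Contraction.** Start with each vertex as a cluster. For a set $X$ of clusters, let $\beta(X)$ be the strength of the edges inside their union that meet at least two of them. While some $X$ has $2\le|X|<h$ and $\beta(X)\ge\tau(|X|-1)$, merge a minimal such $X$.

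Each merged community is $\tau$-cohesive. Indeed, divide $X$ into $p\ge2$ groups. By minimality, the strength inside the groups is at most $\tau(|X|-p)$. This leaves at least $\tau(p-1)$ between them.

By the definition of $h$, the terminals end in different clusters. At the end we also have

$$\beta(X)\le(1-\varepsilon)(|X|-1)\qquad\text{whenever }1\le|X|<h.\tag{2}$$

Identify all words within each cluster. This does not increase refutation size, and it gives the word model on the quotient hypergraph, possibly with parallel edges. From now on we work in the quotient.

**Lemma 2.** *With probability at least $1-1/n$, the following holds. Let $B$ and $U$ be disjoint vertex sets with $|B\cup U|<h$ and*

$$\beta(B\cup U')-\beta(B)\le(1-\varepsilon/2)|U'|\qquad\text{for all }U'\subseteq U.\tag{3}$$

*Fix any values on $B$, and any subcubes $Q_v$ of size at least $q^{1-3\varepsilon/8}$ for $v\in U$. Then some $y\in\prod_vQ_v$ satisfies all edges inside $B\cup U$ that meet $U$.*

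*Proof.* Fix these data, and assume there is at least one such edge. We may suppose that constant classes are also allowed only with probability $q^{-\beta_e}$, since this makes the task harder. Let $A_y$ be the event that $y$ works.

For independent uniform $y,y'$, let $J$ be the set of these edges on which they have the same class. Then

$$\bar\Delta\Big/\Bigl(\sum_y\Pr[A_y]\Bigr)^2=\mathbb E\bigl[q^{\beta(J)}\,\mathbf 1_{J\ne\emptyset}\bigr],$$

where $\beta(J)$ is the total strength of $J$.

Contract $B$ to a single vertex, on which $y\oplus y'$ is zero. An edge is in $J$ exactly when $y\oplus y'$ is constant on it. So $J$ is determined by its connected components, and hence by a spanning forest of them.

At most $n^{2i}$ forests have $i$ edges. The string $y\oplus y'$ is constant on each tree of a given such forest with probability at most $q^{-(1-3\varepsilon/8)i}$. Moreover $\beta(J)\le(1-\varepsilon/2)i$, by (3) for the component of $B$ and by (2) for the others. The expectation is therefore at most

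$$\sum_{i\ge1}(n^2q^{-\varepsilon/8})^i\le2n^2q^{-\varepsilon/8}.$$

By Janson's inequality, the failure probability is at most $\exp(-q^{\varepsilon/8}/4n^2)$. There are at most $3^{n+bn}$ choices of the data, so the assumption on $b$ allows a union bound. ∎

Fix the first bit of one terminal to $0$ and the first bit of the other to $1$. This satisfies the clauses saying that the terminals differ. If $h=\infty$, Lemma 2 with $B=\emptyset$ now shows that the formula is satisfiable.

Otherwise put $w=\varepsilon^2hb/48$, and suppose a refutation has size below $\frac12e^{\varepsilon w/20}$. Independently fix each remaining bit, with probability $\varepsilon/10$, to a random value. A clause of width at least $w$ stays unsatisfied with probability at most $e^{-\varepsilon w/20}$. Some word has more than $\varepsilon b/4$ fixed bits with probability at most $ne^{-\varepsilon b/30}<1/2$. So some restriction fixes at most $\varepsilon b/4$ bits per word and leaves a refutation of width below $w$.

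Under this restriction, let $\mu(C)$ be the least size of a vertex set whose internal edges imply $C$. Axioms have $\mu\le a$. By Lemma 2 with $B=\emptyset$, the empty clause has $\mu\ge h$. Take a medium clause $C$ and a smallest witness $X$, with $h/3\le|X|<2h/3$.

Let $S$ be the set of words of $X$ in which $C$ has more than $\varepsilon b/8$ literals. Then $|S|<\varepsilon h/6\le\varepsilon|X|/2$. Choose $B$ with $S\subseteq B\subseteq X$ to maximize

$$f(B)=\beta(B)-(1-\varepsilon/2)|B|.$$

By (2), $f(X)\le-\varepsilon|X|/2<f(S)$, so $B\ne X$. By maximality, (3) holds for $U=X\setminus B$.

Since $B$ is smaller than $X$, some assignment satisfies the edges inside $B$ and falsifies $C$. In each word of $U$, the restriction and the falsification of $C$ fix at most $3\varepsilon b/8$ bits. By Lemma 2, we can reassign the other bits of $U$ to satisfy all edges inside $X$. The clause $C$ stays false, a contradiction.

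Thus $\mathrm{Res}(M(H))\ge\max(2,\frac12e^{\varepsilon^3hb/960})$, which proves Theorem 1(ii). ∎

### A.3 Planar graphs

Let $V_0$ be the root of a $(1+2\varepsilon)$-cohesive hierarchy containing the terminals. Every partition of $V_0$ into $p$ parts is crossed by strength at least $(1+2\varepsilon)(p-1)$.

This follows by induction on the hierarchy. Suppose the partition cuts child $i$ into $p_i$ parts, and that its finest common coarsening with the children has $p'$ parts. Then $p-1\le(p'-1)+\sum_i(p_i-1)$, and the terms on the right account for disjoint sets of crossing edges.

Run the contraction of A.2 inside $V_0$, with $\tau=1+\varepsilon$ and sets of at most $d$ clusters. Clusters are connected, so the quotient is planar. Let it have $g$ vertices. By Frederickson [14], its edges are covered by vertex sets of size at most $d$ and total size $g+O(g/\sqrt d)$. None of these sets can be merged, so

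$$(1+2\varepsilon)(g-1)\le(1+\varepsilon)\bigl(g-1+O(g/\sqrt d)\bigr).$$

For a suitable $d=O(\varepsilon^{-2})$, this forces $g=1$. ∎

## B Sparse Generators: Proof of Theorem 2

For (ii), take a set $U$ that witnesses $r_\delta$. The expected number of assignments satisfying the clauses inside $U$ is at most $2^re^{-2r}\le2^{-r}$.

For (i), put

$$A=ek\Delta,\quad M=90kA,\quad\delta=\frac{(4A)^{-10}}{10ek},\quad L=\lceil2\log n\rceil+2,\quad R=r/k.$$

Let $D$ be the set of variables that occur in more than $M$ clauses. For a set $K$ of clauses, let $V(K)$ be its set of variables. A variable is *private* if it lies in exactly one clause of $K$. Define the *excess over $B$* by

$$\mathrm{ex}_B(K)=2\bigl(|V(K)\setminus B|-|K|\bigr)+\#\{\text{private variables outside }B\}.$$

For disjoint $K$ and $K'$ we have $\mathrm{ex}_B(K\cup K')\le\mathrm{ex}_B(K)+\mathrm{ex}_{B\cup V(K)}(K')$.

**Lemma 3.** *With probability at least $1-1/n$, every connected $K$ with $L\le|K|\le R$ has $\mathrm{ex}_D(K)>|K|/2$.*

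*Proof.* Explore a connected set of $t$ clauses from a root variable, listing the new clauses at each of its at most $kt$ variables. The expected number of such sets is at most

$$n\sum_{t_1+\dots+t_{kt}=t}\ \prod_i\frac{\Delta^{t_i}}{t_i!}=\frac{n(kt\Delta)^t}{t!}\le nA^t.$$

In first-moment counts, the clauses outside the chosen set keep their Poisson law. We exclude two events for each $t\in[L,R]$.

- *Some connected $K$ of size $t$ meets more than $2At$ other clauses.* That number is Poisson with mean at most $k\Delta t$. So this event has probability at most $nA^t2^{-2At}\le n2^{-t}$.
- *Some connected $K$ of size $t$ has a connected subset $K_0$ with $V(K_0)=V(K)$ and $|K\setminus K_0|\ge t/10$.* Here $|V(K_0)|<r$, so $\lambda(V(K_0))\le\delta kt$. This event has probability at most $tnA^t(10e\delta k)^{t/10}\le n2^{-t}$.

The total is at most $4n2^{-L}\le1/n$.

Now order a connected $K$ of size $t$ so that each clause after the first meets an earlier one. Take a clause that adds exactly one new variable only when no other choice exists. Let $t_0,t_1,t_2$ count the steps that add zero, one, and at least two variables.

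Suppose a step adds only the variable $x$, and $x$ lies in another clause. Before this step, that clause either met no earlier clause or had $x$ as its only new variable. Afterwards it adds either $k-1\ge2$ variables or none. So the next step does not add exactly one variable. Hence $t_1\le t_0+t_2+\#\{\text{private variables}\}$.

Also $|V(K)|\ge t_1+2t_2=t+t_2-t_0$. Together these give $t\le4t_0+\mathrm{ex}_\emptyset(K)$.

Since the second event does not occur, $t_0<t/10$, so $\mathrm{ex}_\emptyset(K)>0.6t$. Since the first does not occur, $|D\cap V(K)|\le3kAt/M=t/30$. Each variable of $D$ lowers the excess by at most $3$. ∎

Assume the conclusion of Lemma 3. Call a connected $K$ *tight* if $\mathrm{ex}_D(K)\le|K|/4$. Let $K^*$ be a largest set of clauses whose components are all tight and of size below $L$. Put $B=D\cup V(K^*)$ and $R'=R/(24k)$.

**Lemma 4.** *Every connected $K$ disjoint from $K^*$ with $1\le|K|\le R'$ has $\mathrm{ex}_B(K)>|K|/4$.*

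*Proof.* Suppose not. Add to $K$, one at a time, the components of $K^*$ that it meets.

If the size ever reaches $R/2$, it first does so at some $t\in[R/2,R]$, since $R\ge2L$. The excess over $D$ is then at most $t/4+3k|K|\le t/2$, contrary to Lemma 3.

So the final set has size below $R/2$. It is tight by subadditivity, so by Lemma 3 it has size below $L$. This contradicts the maximality of $K^*$. ∎

Suppose no set of fewer than $L$ clauses is unsatisfiable. Fix an assignment $\sigma$ to $B$ that satisfies $K^*$. Call a variable outside $B$ *forced* if, under $\sigma$, at most three clauses imply a value for it.

Join two variables outside $B$ if they share a clause. In this graph, balls of radius $50$ have size at most $Q=(kM)^{50}$. Select each unforced variable outside $B$ independently with probability $1/Q$. Let $I$ consist of the selected variables with no other selected variable within distance $50$. Let $\rho$ give $I$ random values.

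A clause with $W$ unforced variables outside $B$ has at least $W/Q^2$ of them at pairwise distance above $100$. Each of these independently satisfies it with probability at least $1/(6Q)$. So the clause survives $\rho$ with probability at most $\exp(-W/6Q^3)$.

Fix any outcome $\rho$, and work under $\sigma\cup\rho$. Let $K$ minimally imply a clause $C$, with $1\le t=|K|\le R'$. Put $i=|I\cap V(K)|$. Falsifying $C$ makes $K$ minimally unsatisfiable. So $K$ is disjoint from $K^*$ and is connected through variables outside $B$. Tarsi's lemma and Lemma 4 give

$$t/4<\mathrm{ex}_B(K)\le3i+3|C|-2.\tag{4}$$

If $i\ge2$, then $i\le t/24$. To see this, follow a shortest path in $K$ from each variable of $I\cap V(K)$ towards another. The first $24$ clauses of these paths are all distinct.

If $C$ is empty, (4) forces $i=1$ and $t\le3$. Then a variable of $I$ is forced, which is impossible. So the empty clause has $\mu>R'$. For general $C$ and $t\ge8$, (4) gives $|C|\ge t/24$.

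Put $T=R'/(8k)\ge8$, and take a medium clause $C$ of the restricted refutation. Each forced variable of $C$ is forced to falsify its literal, since otherwise $\mu(C)\le3$. Delete these literals to obtain $C'$. Adding at most three clauses for each variable of a witness for $C$ shows that

$$T\le\mu(C')\le2T(1+3k)\le R'.$$

Hence $|C'|\ge T/24$.

So for every $\rho$, some clause of the original refutation with at least $T/24$ unforced variables outside $B$ survives. The refutation therefore has size at least $\exp(T/144Q^3)\ge2^{cr}$. ∎

## C The Sharp Transition: Proof of Theorem 3

In this section, a random $j$-clause has $j$ independent uniform literals. A formula *freezes* a variable if it implies a value for it.

We repeatedly use the following observation. Suppose a formula is satisfiable and a fraction $f$ of the literals are false in all its solutions. Then a random $j$-clause makes it unsatisfiable with probability exactly $f^j$.

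### C.1 Small formulas rarely freeze a variable

Put $k'=\lceil3k/4\rceil$.

**Lemma 5.** *Fix $\alpha'<\alpha_k$. Take $\lfloor\alpha's\rfloor$ random $k$-clauses and $\lfloor s^{0.4}\rfloor$ random $k'$-clauses on $s$ variables. The probability that they are unsatisfiable or freeze a variable is $O(s^{-0.9})$.*

*Proof.* Choose $\alpha'<\alpha''<\alpha'''<\alpha_k$. The event is monotone, so we may instead use a formula $\Phi$ with Poisson numbers of the two kinds of clauses, with means $\alpha''s$ and $2s^{0.4}$. Put $\theta=s^{-2/k}$.

Call a formula on $s$ or $s-1$ variables *mild* if it has independent Poisson$(u_j)$ numbers of random $j$-clauses, where $u_k\le\alpha''s$ and $u_j=O(s\theta^{k-j})$ for $0\le j<k$. We claim that a mild formula is unsatisfiable with probability $O(1/s)$.

To prove this, interpolate the Poisson means linearly. Start from standard random $k$-SAT with mean $\alpha'''s$ clauses, and end at the mild formula. The derivative of the probability of unsatisfiability is at most

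$$\mathbb E\Bigl[\mathbf 1_{\rm sat}\Bigl(\sum_ju_jf^j-\alpha'''s\max(0,f-k/s)^k\Bigr)\Bigr].$$

The inner expression is negative when $f$ exceeds a large constant times $\theta$. Otherwise it is $O(s\theta^k)=O(1/s)$. The claim now follows from (1).

Fix a variable $x$, and let $\Phi^x$ consist of the clauses that avoid it. Giving $x$ a value turns the other clauses into a *batch* on $s-1$ variables, independent of $\Phi^x$. A batch has Poisson numbers of random $j$-clauses for $j<k$, with means

$$v_j=O(s^{1-(k-j)})+O(s^{0.4-(k'-j)})\,\mathbf 1_{j<k'}.$$

Let $J=\lceil s^{0.9}\rceil$. Since $k\ge100$ and $s\theta^{k-k'}\ge s^{1/2}$, the union of $\Phi^x$ with $J$ independent batches is mild. Let $z_i$ be the probability that $\Phi^x$ with $i$ batches is satisfiable. Then $z_i-z_{i+1}=O(s^{-1.9})$ for some $i<J$.

Let $W$ be an independent Poisson formula on all $s$ variables, with means $iv_j(s/(s-1))^j$. For every $x$, the part $W^x$ avoiding $x$ is distributed as $i$ batches. The formula $\Phi\cup W$ is mild, so it is unsatisfiable with probability $O(1/s)$.

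Suppose $\Phi\cup W$ is satisfiable and $\Phi$ freezes $x$. Then $\Phi^x\cup W^x$ is satisfiable, but adding the batch for the wrong value of $x$ makes it unsatisfiable. Summed over variables and values, this has probability at most $2s(z_i-z_{i+1})=O(s^{-0.9})$. ∎

### C.2 Autarkies avoiding arbitrary small sets

We need a standard count. Suppose there are $M$ clauses, and each position independently lands on any given object with probability at most $1/N$. In a set of $t$ clauses, a position is a *repeat* if its object occurs earlier in the set. For $kt\le N$, the expected number of $t$-sets with at least $kt/16$ repeats is at most

$$\binom Mt2^{kt}(kt/N)^{kt/16}\le\Bigl(C_k\frac MN\Bigl(\frac tN\Bigr)^{k/16-1}\Bigr)^t.\tag{5}$$

If $M/N$ is bounded, the sum over those $t$ for which the base is at most $1/2$ is $O(N^{1-k/16})$.

**Lemma 6.** *Let $k\ge100$ and $\alpha_0<\alpha_k$. There are $\delta_0,C_0>0$ such that $\lfloor\alpha_0m\rfloor$ random $k$-clauses on $m$ variables have the following property with probability $1-O(m^{1-k/16})$. For every set $Z$ of at most $\delta_0m$ variables, some autarky avoids $Z$ and leaves at most $C_0(|Z|+1)$ variables unassigned.*

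*Proof.* Choose $\alpha'\in(\alpha_0,\alpha_k)$ and a large constant $s$. Split the variables into $N=\lfloor m/s\rfloor$ *cells* of size $s$ and one leftover cell. Reveal the cell of every position, but not its literal. With probability $1-O(m^{1-k/16})$:

- (a) any $t\le2s^{-0.7}N$ clauses meet at least $15kt/16$ cells;
- (b) for any $y\le2s^{-0.7}N$ cells, at most $s^{0.35}y$ clauses have two or more positions in them.

Property (a) follows from (5). For (b), put $x=y/N$. The union bound for a given $y$ is

$$\Bigl((2e/x)\bigl(O(s^{0.65}x)\bigr)^{s^{0.35}}\Bigr)^y.$$

For large $s$ we have $O(s^{0.65}x)\le x^{0.05}$, so these bounds sum to $O(N^{-k})$.

Fix a set of at most $s^{-0.8}N$ *marked* cells that includes the leftover cell. Assuming (a) and (b), we turn the formula into one whose clauses mostly lie inside single cells.

*The process.* Initially the marked cells are *stopped* and all clauses are *waiting*. The *closure rule* says: if a waiting clause has at least $k/4$ positions in stopped cells, set it aside and stop all its cells.

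Apply this rule exhaustively, and let $Z'$ be the resulting set of stopped cells. Delete the clauses set aside so far, all of which lie inside $Z'$. We want to satisfy all other clauses using only variables outside $Z'$. Such an assignment is an autarky.

While a clause is waiting, do the following.

1. If it meets no stopped cell, let $P$ be all its $k$ positions. Otherwise let $P$ be $k'$ of its positions in unstopped cells.
2. Choose a uniform position in $P$. Replace the clause by a fresh random $|P|$-clause in the cell of that position.
3. Stop that cell if the replacements in it now freeze a variable. Also stop it if it has received $\lfloor\alpha's\rfloor$ replacements of length $k$, or $\lfloor s^{0.4}\rfloor$ of length $k'$.
4. Apply the closure rule exhaustively.

The replacements in each cell remain satisfiable, because a cell receives a clause only while none of its variables is frozen.

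*Replacement cannot raise the probability of success.* Condition on the history and on the literals of all other clauses. Suppose these clauses can be satisfied by variables outside $Z'$. For $i\in P$, let $f_i$ be the fraction of literals in the cell of position $i$ that are false in all such solutions. The original clause destroys satisfiability with probability at most

$$\prod_{i\in P}f_i\le\frac1{|P|}\sum_{i\in P}f_i^{|P|}.$$

The right side is the probability that the replacement does so. It therefore suffices to bound the failure probability of the final formula.

*Few cells stop.* Draw in advance, for each cell, its full lists of replacements of both lengths. Also draw, for each clause, the position to be chosen if $|P|=k$. These choices are revealed only when used.

Call a cell *bad* if its lists together are unsatisfiable or freeze a variable, or if at least $\lfloor\alpha's\rfloor$ of the drawn positions lie in it. The first condition holds independently across cells, with probability $O(s^{-0.9})$ by Lemma 5. The second has probability $e^{-\Omega(s)}$. By bounded differences, the unconditional probability of more than $2s^{-0.8}N$ bad cells is at most $e^{-cm}$, for some $c>0$. Assume this does not happen.

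Consider a moment with $y\le s^{-0.7}N+k$ stopped cells and $t$ clauses set aside, counting the deleted ones. These clauses lie inside the stopped cells, so (a) gives $15kt/16\le y$. Each of them stopped at most $3k/4$ new cells. So the closure rule accounts for at most $4y/5$ stopped cells. In particular, $|Z'|$ is at most five times the number of marked cells.

A cell that reached its limit of short replacements accounts for $\lfloor s^{0.4}\rfloor$ clauses with two positions in stopped cells. By (b), there are at most $y/10$ such cells.

All other stopped cells are marked or bad. Hence $y\le30s^{-0.8}N<s^{-0.7}N$. Since $y$ grows by at most $k$ at a time, this bound holds throughout.

*The final formula is satisfiable.* Consider a clause set aside after the initial closure. Just before the step that set it aside, it had fewer than $k/4$ stopped positions. That step froze variables in at most one more cell, and afterwards all cells of the clause are stopped. So at most $k/4+1$ of its cells are in $Z'$ or have a frozen variable.

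By (a) and Hall's theorem, these clauses can be matched to distinct cells outside $Z'$ with no frozen variable. Whatever literal a clause has in its matched cell, some solution of the replacements in that cell makes it true. Cells are disjoint, so these solutions combine.

Thus, for a fixed marked set, the probability that (a) and (b) hold but the autarky does not exist is at most $e^{-cm}$. For small $\delta_0$, there are at most $e^{cm/2}$ sets of at most $\delta_0m+1$ cells, so a union bound applies. Given $Z$, mark its cells and the leftover cell, and take $C_0=5s$. ∎

### C.3 From autarkies to width

Let $\alpha_0<\alpha_k$, and let $\zeta>0$ be a sufficiently small constant. Since $nm^{-k/16}\to0$, the following all hold whp.

1. The local clauses of every community satisfy Lemma 6.
2. Any $t\le\zeta m$ local clauses of one community have at most $kt/16$ repeats, the objects now being variables.
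3. Any $t\le2\zeta^3n$ clauses, listed with the local ones first, have at most $kt/16$ repeats in global clauses.
4. For every union $Y$ of communities with $|Y|\le2\zeta^2n$, at most $\zeta^3|Y|$ global clauses have $k/4$ or more positions in $Y$.

Items 2 and 3 follow from the count (5). In item 4 the expectation is at most $\alpha_1n2^k(|Y|/n)^{k/4}\le\zeta^3|Y|/10$. A union of $j$ communities therefore fails with probability at most $e^{-\zeta^3jm}$, and there are at most $n^j$ such unions.

Let $K$ minimally imply $C$, with $|K|\le2\zeta^3n$. We show that $|K|=O(|C|)$.

Call a community *heavy* if more than $\zeta m$ of its local clauses are in $K$. Let $Y$ be the union of the heavy communities, so that $|Y|\le2\zeta^2n$. Remove their local clauses from $K$, and call the rest $K_1$.

By items 2 and 3, $K_1$ has at most $k|K_1|/8$ repeats. So at least $3k|K_1|/4$ variables occur in it exactly once. By item 4, at most $k|K_1|/4+k\zeta^3|Y|$ of these lie in $Y$. The others occur exactly once in $K$, so by minimality they occur in $C$. Hence

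$$k|K_1|\le2|C|+2k\zeta^3|Y|.\tag{6}$$

Let $Z$ be the set of variables of $C$ and $K_1$. We claim that every heavy community contains more than $\zeta^2m$ variables of $Z$.

Otherwise, Lemma 6 gives an autarky of its local clauses that avoids $Z$ and leaves fewer than $\zeta m$ of its variables unassigned. By item 2, $K$ has more than $\zeta m$ variables in this community. So this assignment is an autarky of $K$ that touches $K$ but not $C$. The clauses it satisfies can be dropped from $K$, contrary to minimality.

The claim and (6) give

$$\zeta^2|Y|\le|Z|\le3|C|+2k\zeta^3|Y|,$$

so $|Y|=O(|C|)$. Using (6) again, $|K|\le|K_1|+\alpha_0|Y|=O(|C|)$.

In particular, no such $K$ implies the empty clause. A medium clause for $T=\zeta^3n$ therefore exists and has width $\Omega(n)$. The size-width relation [9] gives (i).

For (ii), the first community is whp unsatisfiable by itself.

For (iii), choose $0<\alpha<\alpha_0$ with $\alpha+\alpha_1>\alpha_k$. Start with $\lfloor\alpha n\rfloor+\lfloor\alpha_1n\rfloor$ global clauses, which are whp unsatisfiable. Replace $\lfloor\alpha n\rfloor$ of them, one at a time, by local clauses of uniformly random communities. By convexity of $f\mapsto f^k$, no step raises the probability of satisfiability. Whp no community receives more than $\lfloor\alpha_0m\rfloor$ clauses, so the result can be coupled to be a subformula of $F$. ∎

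## D Unbounded Degrees: Proof of Theorem 4

Put $\pi=\frac14(2n+1)^{-w}$ and $T=\lceil\log(1/\pi)\rceil+1$. For a clause $c$ on the set $e$, write $\lambda_c=\lambda_e/2^k$. For a set $A$ of clauses, write $\lambda^A=\prod_{c\in A}\lambda_c$.

If $F(\lambda)$ has an unsatisfiable set of fewer than $T$ clauses with probability at least $1/4$, we are done. Otherwise, with probability at least $1/4$ it has a medium clause of width at most $w$. So there is a fixed clause $C$ such that, with probability at least $\pi$, some $K\subseteq F(\lambda)$ minimally implies $C$ and has $T\le|K|<2T$.

Condition on this event and choose one such $K$. Then $\Pr[A\subseteq K]\le\lambda^A/\pi$ for all $A$. Choose $A$ to maximize

$$\Pr[A\subseteq K]\big/\bigl(2^{|A|}\lambda^A\bigr).$$

The maximum is at least $1$, so $|A|<T$. Condition further on $A\subseteq K$, and put $K'=K\setminus A$. By maximality, $\Pr[B\subseteq K']\le2^{|B|}\lambda^B$ for all $B$.

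Since $A$ is a proper subset of $K$, it does not imply $C$. Let $U$ be the set of variables of $A$ and $C$, so $|U|\le w+kT$. Choose an assignment $\rho$ to $U$ that satisfies $A$ and falsifies $C$. Every possible $K'$ is unsatisfiable under $\rho$.

Let $N_c$ be the multiplicity of $c$ in a fresh copy of $F(4T\lambda)$, and put

$$X=\mathbb E_{K'}\prod_{c\in K'}\frac{N_c}{4T\lambda_c}.$$

Then $\mathbb EX=1$. With $K''$ an independent copy of $K'$,

$$\mathbb EX^2=\mathbb E_{K'}\sum_{B\subseteq K'}\frac{\Pr[B\subseteq K'']}{(4T)^{|B|}\lambda^B}\le\Bigl(1+\frac1{2T}\Bigr)^{2T}\le e.$$

So with probability at least $1/e$, the formula $F(4T\lambda)$ contains a set of fewer than $2T$ clauses that is unsatisfiable under $\rho$. Its law is invariant under negating variables, so the same holds for each assignment to $U$.

Superpose $2|U|+2$ independent copies, which gives $\Lambda=4T(2|U|+2)$. With probability at least $1/2$, every assignment to $U$ is then refuted by fewer than $2T$ clauses. Query $U$, and then the variables of these clauses. This decision tree has depth at most $|U|+2kT=O(w\log n)$. ∎
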